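# Trace Norm Regularization and Sparse Semidefinite Programming: A Faster Algorithm and an Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trace norm regularized least squares for $m$ tasks that share a $p\times n$ data matrix. Pong, Tseng, Ji and Ye wrote this problem as a semidefinite program (SDP) and left open whether interior-point methods can solve it efficiently. We give an interior-point method that solves every SDP of order $\nu$ with $\nu^2$ nonzero constraint coefficients in $\tilde O(\nu^{\omega+2})$ arithmetic operations, where $\omega$ is a matrix multiplication exponent. The best previous bounds known to us have exponents $\max\{2\omega,4.5\}$ and $\omega+2.5$. The multi-task problem is then solved to high accuracy in $\tilde O(\max\{p,n,m\}^{\omega}+\min\{p,n,m\}^{\omega+2})$ operations, whatever its conditioning. Conversely, every such SDP reduces to one multi-task problem with $\nu^{1+o(1)}$ tasks and a diagonal data matrix with only two distinct diagonal entries. The two problems therefore have the same complexity exponent. Any exponent below 4 would give a subquadratic algorithm for general sparse linear systems.

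**Key words.** Multi-task learning, trace norm regularization, semidefinite programming, interior-point method, block Krylov method, duality, fine-grained complexity.

## 1 Introduction

When $m$ linear predictors are fitted to the same inputs and are expected to span a small subspace, a standard estimator solves

$$\upsilon:=\min_{W\in\mathbb R^{n\times m}} f(W),\qquad f(W):=\tfrac12\|AW-B\|_F^2+\mu\|W\|_*. \tag{1}$$

Here $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, and $\|\cdot\|_*$ is the trace norm. We rescale the data so that $\mu=1$.

If $A^{\mathsf T}A$ is a multiple of the identity, one singular value decomposition (SVD) solves (1). For general $A$, Pong, Tseng, Ji and Ye [18] derived a dual problem over the operator-norm ball and compared primal and dual gradient methods. The primal iteration bound grows with $\lambda_{\max}(A^{\mathsf T}A)$ and the dual bound grows with $1/\lambda_{\min}(A^{\mathsf T}A)$, so neither covers the case in which both are large. They also gave an SDP formulation [18, (40)] and left open whether interior-point methods can be made efficient for it. Behind both points lies one question: what does it cost to solve (1) if the scale of the data and the accuracy may enter only through logarithms?

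The SDP in question belongs to the following class. A *sparse SDP of order $\nu\ge2$* is a problem

$$\min_X\ \langle F,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{2}$$

where $X$ and $F$ are symmetric of order $\nu$, and the linear map $\mathcal A:\mathbb R^{\nu\times\nu}\to\mathbb R^{\nu\times\nu}$ has at most $\nu^2$ nonzero coefficients. These coefficients and the entries of $F$ lie in $[-1,1]$, so $\|\mathcal A\|\le\nu$ and $\|F\|_F\le\nu$. After scaling and padding, any SDP of order $k$ with $s$ nonzero constraint coefficients has this form with $\nu=\max\{2,k,\lceil\sqrt s\rceil\}$. Matrix completion and the Lovász theta function are examples.

We are given $\rho\ge1$ such that some feasible $X$ has $\|X\|_F\le\rho$. Let $\upsilon_\rho$ be the least objective value among such $X$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a matrix $X\succeq0$ with

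$$\|\mathcal A(X)-b\|_F\le\epsilon,\qquad \langle F,X\rangle\le\upsilon_\rho+\epsilon .$$

A classical interior-point method for (2) factors about $\sqrt\nu$ dense matrices of order $\nu^2$. The trace norm method of Liu and Vandenberghe [14] still needs on the order of $(mn)^3$ operations per iteration on (1). Solving each Newton system by conjugate gradients, as in [22], costs $\tilde O(\nu^{\omega+2.5})$ in total in exact arithmetic. The method of Huang, Jiang, Song, Tao and Zhang [9] costs $\tilde O(\nu^{2\omega}+\nu^{4.5})$. The recent advances [20, 24] are aimed at programs whose number of constraints is at most comparable to their order, whereas (2) may have $\nu^2$ constraints.

In this paper we answer the question from both sides. In Section 2 we reduce (1) to a sparse SDP whose order is $r=\operatorname{rank}(A^{\mathsf T}B)$ up to logarithmic factors. In Section 3 we solve (2) in

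$$O\big(\nu^{\omega+2}\log(\nu\rho/\epsilon)\big)$$

operations (Theorem 1), and deduce a bound for (1) (Theorem 2). Up to the logarithm, the whole SDP costs as much as one full conjugate gradient solve of one Newton system. With classical matrix multiplication the exponent is 5. With $\omega=2.372$ it is $4.372$, against $4.744$ for [9]. With the value $9/4$ used in [20] it is $4.25$, against $4.5$.

In Sections 4 and 5 we prove the converse. Every sparse SDP of order $\nu$ reduces to one instance of (1) with $m=\nu^{1+o(1)}$ and $A=\operatorname{diag}(I,aI)$, at polynomial condition number and accuracy (Theorem 3). Thus the shared data matrix in (1) gives no advantage in the exponent over (2). In Section 6 we conclude that our exponent is within $\omega-2$ of the best possible, unless sparse linear systems can be solved in subquadratic time. Completeness results of this kind are known for some structured linear systems [13] and for two-commodity flow [6].

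We count operations in exact real arithmetic, including square roots, comparisons and uniform random draws from $[0,1]$. We fix any $\omega>2$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. Inverses, Cholesky factors and orthonormal bases of column spaces then have the same cost [3, 10]. The notation $\tilde O$ hides powers of logarithms of the dimensions, the data bounds and $1/\epsilon$. We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, and $\mathbb S^k$ for the symmetric matrices of order $k$. Norms of linear maps between matrix spaces are induced by $\|\cdot\|_F$.

## 2 Problem reduction to a small sparse SDP

Let $\bar n=\max\{p,n,m\}$, let $\chi\ge2$ bound $\|A\|_F$ and $\|B\|_F$, and put $L=\log_2(\bar n\chi/\epsilon)$. If $r=\operatorname{rank}(A^{\mathsf T}B)=0$, then $W=0$ is optimal, so assume $r\ge1$.

In [18, Proposition 1] the number of features is reduced to $\operatorname{rank}(A)$. We show that $O(rL^2)$ features suffice for accuracy $\epsilon$. The use of shifted inverses is familiar from low-rank approximation for Lyapunov equations [17].

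**Proposition 1.** *In $\bar n^\omega L^{O(1)}$ operations one can construct a sparse SDP of order $O(rL^2)$, together with $\rho$ and $\epsilon'$ satisfying $\log(\rho/\epsilon')=O(L)$. From any $\epsilon'$-solution of it, a matrix $W$ with $f(W)\le\upsilon+\epsilon$ can be computed in $O(\bar n^\omega)$ operations.*

*Proof.* Put $M=A^{\mathsf T}A$ and $G=A^{\mathsf T}B$. Let $R\in\mathbb R^{m\times r}$ have orthonormal columns spanning the range of $G^{\mathsf T}$. Replacing $W$ by $WRR^{\mathsf T}$ preserves $\langle G,W\rangle$ and increases neither $\|AW\|_F$ nor $\|W\|_*$. Hence some minimizer satisfies $W^*=W^*RR^{\mathsf T}$. Also $\|W^*\|_*\le f(0)\le\chi^2/2$.

Write $W^*=\sum_i\sigma_iu_iv_i^{\mathsf T}$ for its SVD, with $\sigma_i>0$, and put $w_i=\sigma_iu_i$. The matrix $G-MW^*$ is a subgradient of the trace norm at $W^*$, so it maps $v_i$ to $u_i$. Thus

$$(M+\sigma_i^{-1}I)w_i=Gv_i .$$

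Take an integer $J$ with $2^J\ge\chi^2$. Let the columns of $K$ be an orthonormal basis for the span of the columns of

$$(M+2^jI)^{-l}G,\qquad |j|\le J,\quad 1\le l\le J .$$

There are $n'\le rJ(2J+1)$ of them.

If $\sigma_i\ge2^{-J}$, choose $|j|\le J$ with $2^{j-1}<\sigma_i^{-1}\le2^j$. The matrix $H=(2^j-\sigma_i^{-1})(M+2^jI)^{-1}$ has operator norm at most $1/2$, and

$$w_i-H^Jw_i=\sum_{l=0}^{J-1}H^l(M+2^jI)^{-1}Gv_i\in\operatorname{range}(K).$$

For the other indices, $\|w_i\|\le2^{-J}$. Therefore $\|W^*-KK^{\mathsf T}W^*\|_F\le2^{-J}(\chi^2+r)$. Projection does not increase the trace norm, and the quadratic part of $f$ is $\chi^4$-Lipschitz on $\|W\|_F\le\chi^2/2$. So a suitable $J=O(L)$ gives $f(KK^{\mathsf T}W^*)\le\upsilon+\epsilon/4$.

Set $\lambda=\epsilon/\chi^4$, $C=(K^{\mathsf T}MK+\lambda I)^{-1}$ and $E=CK^{\mathsf T}GR$. For a constant $c_0$,

$$f(KYR^{\mathsf T})+\tfrac\lambda2\|Y\|_F^2=c_0+\tilde f(Y),\qquad \tilde f(Y):=\tfrac12\langle Y-E,C^{-1}(Y-E)\rangle+\|Y\|_* ,$$

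and $c_0+\min\tilde f\le\upsilon+\epsilon/2$. We now use the formulation [18, (40)]:

$$\min\ \tfrac12(\operatorname{tr}Q+\operatorname{tr}P)\quad\text{subject to}\quad Q\succeq0,\quad Z=\begin{bmatrix}Q+C&E\\E^{\mathsf T}&P\end{bmatrix}\succeq0 . \tag{3}$$

Take $Q$ and $Z$ as diagonal blocks of one matrix variable, with equations $Z_{11}-Q=C$ and $Z_{12}=E$. This is a sparse SDP of order $2n'+r$.

Let $Y$ minimize $\tilde f$, and put $Q=(YY^{\mathsf T})^{1/2}$. The sum of positive semidefinite matrices

$$Z=\begin{bmatrix}Q&Y\\Y^{\mathsf T}&(Y^{\mathsf T}Y)^{1/2}\end{bmatrix}+\begin{bmatrix}C&E-Y\\(E-Y)^{\mathsf T}&(E-Y)^{\mathsf T}C^{-1}(E-Y)\end{bmatrix}$$

gives a feasible point of (3) with value $\min\tilde f$. Its norm is at most $2^{O(L)}$, and we take this bound as $\rho$.

Conversely, let $Q$ and $P=Z_{22}$ come from an $\epsilon'$-solution. Put $\Gamma=(Q+C)^{-1}E$ and $Y=Q\Gamma$. Then $E-Y=C\Gamma$ and $\|Y\|_*\le\frac12(\operatorname{tr}Q+\langle\Gamma,Q\Gamma\rangle)$, so

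$$\tilde f(Y)\le\tfrac12\big(\operatorname{tr}Q+\langle E,(Q+C)^{-1}E\rangle\big).$$

The block matrix displayed in (3) is now $\succeq-2\epsilon'I$, and $C\succeq I/(2\chi^2)$. Taking a Schur complement gives

$$E^{\mathsf T}(Q+C)^{-1}E\preceq(1+4\chi^2\epsilon')(P+2\epsilon'I).$$

Since $\operatorname{tr}P\le2^{O(L)}$, a suitable $\epsilon'=2^{-O(L)}$ yields $\tilde f(Y)\le\min\tilde f+\epsilon/2$. Return $W=KYR^{\mathsf T}$. □

## 3 Solution approach

A Newton system for (2) has about $\nu^2$ unknowns, but its matrix can be applied to a vector in $O(\nu^\omega)$ operations. We will see that about $\nu$ systems with the *same* matrix can be solved for the price of one. We therefore design an interior-point method that changes its matrix only logarithmically often.

### 3.1 A rescaled gradient-projection method

Let $\mathcal L$ be a subspace of $\mathbb S^k$, and let $\mathcal P$ and $\mathcal D$ be translates of $\mathcal L$ and $\mathcal L^\perp$. For $\tau>0$, call $(X,S)\in\mathcal P\times\mathcal D$ *$\tau$-centered* if

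$$\begin{bmatrix}X&\tau I\\ \tau I&S\end{bmatrix}\succeq0,\qquad\langle X,S\rangle\le4k\tau^2 . \tag{4}$$

The first condition says that $X\succ0$ and $S\succeq\tau^2X^{-1}$. This is a form of the usual wide neighborhood of the central path.

Given a $\tau$-centered pair, factor $X=RR^{\mathsf T}$ and apply the change of variables

$$X'\mapsto R^{-1}X'R^{-\mathsf T},\qquad S'\mapsto\tau^{-2}R^{\mathsf T}S'R . \tag{5}$$

The images of $\mathcal L$ and $\mathcal L^\perp$ are again orthogonal complements, and $\sigma$-centered pairs correspond to $(\sigma/\tau)$-centered pairs. The current pair becomes $(I,S_0)$ with $S_0\succeq I$ and $\operatorname{tr}S_0\le4k$.

In these coordinates, $\langle X-I,S-S_0\rangle=0$ on $\mathcal P\times\mathcal D$. The gap is therefore affine on this set:

$$\langle X,S\rangle=g(X,S):=\langle S_0,X\rangle+\operatorname{tr}S-\operatorname{tr}S_0 . \tag{6}$$

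Write $Z_-=(Z-|Z|)/2$ for the negative part of a symmetric matrix, and define

$$h(X,S)=\frac12\left\|\begin{bmatrix}X&I\\I&S\end{bmatrix}_-\right\|_F^2+\frac12\left(\frac{g(X,S)-k}{5k}\right)^2 .$$

The first term is half a squared distance to a convex cone, and $\|(S_0,I)\|_F\le5k$. Hence $h$ is convex with a 2-Lipschitz gradient.

**Rescaled accelerated gradient-projection (RAGP) method:**

**0.** Start from a $\tau$-centered pair. Set $T=200k$.

**1.** Apply (5), and set $z_0=y_0=(I,S_0)$. For $j=1,\dots,T$, compute

$$z_j=y_{j-1}-\tfrac12\operatorname{Proj}_{\mathcal L\times\mathcal L^\perp}\big(\nabla h(y_{j-1})+e_j\big),\qquad y_j=z_j+\tfrac{j-1}{j+2}(z_j-z_{j-1}).$$

Here $\mathcal L$ is the rescaled subspace, and $e_j$ is a gradient error with $\|e_j\|_F\le T^{-2}$.

**2.** Take $(z_0+z_T)/2$ as the new pair and undo (5). Replace $\tau$ by $0.9\tau$, and return to Step 1.

First-order methods have been combined with rescaling before, in projection and rescaling algorithms [16] and with central-path Hessians [23]. A recent linear programming solver [25] also pairs matrix inversion with many cheap steps. What we need is a constant-factor reduction of the gap bound per rescaling, using only $O(k)$ projections.

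**Proposition 2.** *Each pass of the RAGP method turns a $\tau$-centered pair into a $0.9\tau$-centered pair. It uses $O(k)$ projections onto one fixed subspace and $O(k^{\omega+1}\log k)$ other operations.*

*Proof.* We work in the rescaled coordinates. Let $X_c$ minimize $\langle S_0,X\rangle-\log\det X$ over $\mathcal P$. Then $z^*=(X_c,X_c^{-1})$ lies in $\mathcal P\times\mathcal D$, and $h(z^*)=0$. By (6) and $S_0\succeq I$,

$$\operatorname{tr}X_c+\operatorname{tr}X_c^{-1}\le k+\operatorname{tr}S_0\le5k .$$

Thus $\|z_0-z^*\|_F\le10k$. The bound for the accelerated method with gradient errors [19, Proposition 2], with Lipschitz constant 2, states that

$$h(z_j)-h(z^*)\le\frac4{(j+1)^2}\Big(\|z_0-z^*\|_F+\sum_{i=1}^ji\|e_i\|_F\Big)^2 . \tag{7}$$

Hence $h(z_T)\le4(11/200)^2<1/50$. Writing $z_T=(X,S)$, we obtain

$$\begin{bmatrix}X+\frac15I&I\\I&S+\frac15I\end{bmatrix}\succeq0,\qquad g(X,S)\le2k .$$

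Add to this block matrix the positive semidefinite matrix

$$\begin{bmatrix}\frac45I&\frac45I\\ \frac45I&S_0-\frac15I\end{bmatrix}$$

and divide by two. This proves the first condition in (4) for $(z_0+z_T)/2$, with parameter $0.9$. By (6), the new gap is at most $3k\le4k(0.9)^2$.

It remains to compute the gradients. By (7), every $z_j=(X,S)$ has $h(z_j)=O(k^2)$. So $X,S\succeq-O(k)I$ and $\langle S_0,X\rangle+\operatorname{tr}S\le O(k^2)$. Since $S_0\succeq I$ and $\operatorname{tr}S_0\le4k$, all $z_j$ and $y_j$ have norm $O(k^2)$.

The gradient of $\frac12\|Z_-\|_F^2$ is $Z_-$, so it suffices to approximate $|Z|$. Start from $Y=(1+\|Z\|_F)I$ and iterate $Y\leftarrow(Y+Y^{-1}Z^2)/2$. On an eigenspace with eigenvalue $z$, the error $y-|z|\ge0$ becomes $(y-|z|)^2/(2y)$, which is at most half as large. Thus $O(\log k)$ iterations suffice for each gradient. □

### 3.2 Repeated projections

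We use the block Krylov representation of an inverse due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7]. Such representations were used inside optimization methods in [8].

We need one standard result on structured matrices; see [11] and [15, Chapter 5]. Let $J$ be the down-shift matrix of order $\ell$. Suppose that $T$ is nonsingular and that $T-JTJ^{\mathsf T}$ is given as a product of an $\ell\times\alpha$ and an $\alpha\times\ell$ matrix. Then a randomized algorithm computes, in $\alpha^2\ell\log^{O(1)}\ell$ operations, a representation of $T^{-1}$ that can be applied to a vector in $\alpha\ell\log^{O(1)}\ell$ operations. With continuous random draws it succeeds with probability one.

**Lemma 1.** *Let $H\succ0$ have order at most $k^2$, and suppose that it can be applied to a vector in $O(k^\omega)$ operations. After $O(k^{\omega+2})$ operations of preprocessing, which succeeds with probability one, every system $Hy=c$ can be solved in $O(k^{\omega+1})$ operations.*

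*Proof.* Pad $H$ with an identity block to order $k^2$. Draw a diagonal matrix $D$ and a matrix $V\in\mathbb R^{k^2\times k}$ at random, and put

$$\tilde H=DHD,\qquad K=[V,\ \tilde HV,\ \dots,\ \tilde H^{k-1}V].$$

We claim that $\det K$ is a nonzero polynomial in $(D,V)$. For $D=\operatorname{diag}(1,t,t^2,\dots)$ with $0<t<1$, the $i$th largest eigenvalue of $\tilde H$ lies in $t^{2i-2}[\lambda_{\min}(H),\lambda_{\max}(H)]$. For small $t$ these eigenvalues are distinct, so $\tilde H$ has a cyclic vector $v$. The choice $V=[v,\tilde H^kv,\dots,\tilde H^{k(k-1)}v]$ then makes $K$ nonsingular.

With probability one, therefore, $D$ and $K$ are nonsingular and

$$H^{-1}=DK\,(K^{\mathsf T}\tilde HK)^{-1}K^{\mathsf T}D,\qquad K^{\mathsf T}\tilde HK=\big[V^{\mathsf T}\tilde H^{i+j+1}V\big]_{i,j=0}^{k-1}. \tag{8}$$

The $2k-1$ distinct blocks require $O(k^2)$ applications of $\tilde H$ and $O(k)$ products of a $k\times k^2$ by a $k^2\times k$ matrix. This costs $O(k^{\omega+2})$.

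After row and column permutations, the block Hankel matrix in (8) is a $k\times k$ array of Toeplitz matrices of order $k$. Call it $T$. Then $T-JTJ^{\mathsf T}$ is supported on $k$ rows and $k$ columns. The cited result applies with $\alpha=2k$ and $\ell=k^2$. It costs $k^4\log^{O(1)}k$ for preprocessing and $k^3\log^{O(1)}k$ per solve.

To apply $K^{\mathsf T}$ to a vector $c$, form $[c,\tilde Hc,\dots,\tilde H^{k-1}c]$ and multiply by $V^{\mathsf T}$. To apply $K$ to a vector with blocks $c_0,\dots,c_{k-1}$, form $V[c_0,\dots,c_{k-1}]$ and use Horner's rule. Each costs $O(k^{\omega+1})$. □

### 3.3 Initialization and operation count

The starting point below is a variant of the construction in [4].

**Theorem 1.** *With probability one, an $\epsilon$-solution of a sparse SDP of order $\nu$ can be computed in $O(\nu^{\omega+2}\log(\nu\rho/\epsilon))$ operations. Neither strict feasibility nor independence of the constraints is required.*

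*Proof.* Put $k=2\nu+1$ and $\theta=\epsilon/(\rho k^4)$. Partition $Y\in\mathbb S^k$ into blocks of orders $\nu,\nu,1$. Let $\mathcal P$ be defined by

$$\mathcal A(Y_{11})+\theta Y_{12}+Y_{33}\big(b/\rho-\mathcal A(I)\big)=b/\rho,\qquad\operatorname{tr}Y=k . \tag{9}$$

These equations have $O(\nu^2)$ nonzero coefficients. They are independent, because each of the first $\nu^2$ contains its own entry of $Y_{12}$.

Let $\mathcal B$ be their linear part. Put $\mathcal L=\ker\mathcal B$, $\bar F=\operatorname{diag}(\theta F,0,1)$ and $\mathcal D=\bar F+\mathcal L^\perp$. We have $I\in\mathcal P$, $I\in\mathcal L^\perp$ and $-I\preceq\bar F\preceq I$. So $(I,\bar F+2I)$ is 1-centered.

Run the RAGP method until $4k\tau^2\le\theta\epsilon/\rho$. This takes $O(\log(\nu\rho/\epsilon))$ passes. In each pass the rescaled subspace is the kernel of $\hat{\mathcal B}(Y)=\mathcal B(RYR^{\mathsf T})$. A projection onto it needs one solve with $H=\hat{\mathcal B}\hat{\mathcal B}^*\succ0$, and $H$ can be applied in $O(k^\omega)$ operations. By Proposition 2 and Lemma 1, a pass costs $O(k^{\omega+2})$.

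Let $(Y,S)$ be the final pair, and let $X^\circ$ attain $\upsilon_\rho$. For some $c\ge0$, the matrix $Y^\circ=\operatorname{diag}(X^\circ/\rho,cI,0)$ lies in $\mathcal P$. Since $\langle\bar F,Y-Y^\circ\rangle=\langle S,Y-Y^\circ\rangle\le\langle S,Y\rangle$,

$$\theta\langle F,Y_{11}\rangle+Y_{33}\le\theta(\upsilon_\rho+\epsilon)/\rho .$$

Thus $X=\rho Y_{11}\succeq0$ satisfies $\langle F,X\rangle\le\upsilon_\rho+\epsilon$. As $\|Y\|_F\le k$, the same inequality gives $Y_{33}\le\theta(\nu k+\nu+1)\le2\theta\nu k$. Finally $\|b\|_F\le\nu\rho$, so (9) gives

$$\|\mathcal A(X)-b\|_F\le\rho\theta k(1+4\nu^3)\le\rho\theta k^4=\epsilon .\qquad\square$$

Combining Theorem 1 with Proposition 1 gives the bound for the multi-task problem.

**Theorem 2.** *For every $A$ and $B$, a matrix $W$ with $f(W)\le\upsilon+\epsilon$ can be computed with probability one in $(\bar n^\omega+r^{\omega+2})L^{O(1)}$ operations.*

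The smallest singular value of $A$ does not enter this bound. If $m\le\bar n^{\omega/(\omega+2)}$, and in particular if $m\le\sqrt{\bar n}$, the cost is that of polylogarithmically many matrix products.

## 4 Reformulations of a sparse SDP

The SDP (3) has very simple constraints, and one might expect it to be much easier than (2). We now show that it is not. The difficulty is that $\mathcal A$ can treat each of the $\nu^2$ entries of $X$ differently, while $A$ acts in the same way on every column of $W$. Giving each entry its own row and column would square the order. We avoid this in two steps.

In Sections 4 and 5 we assume, by rounding up, that $\rho$ and $1/\epsilon$ are integers.

### 4.1 Sparse maps as short sequences of matrix products

A *matrix program of order $N$* is an acyclic directed multigraph with an input node, which has no incoming edges, and an output node. Each edge $e$ carries two $N\times N$ matrices $P_e,Q_e$ with entries in $[-1,1]$. Given the value of the input node, every other node takes the value

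$$Y_v=\sum_{e:\,u\to v}P_eY_uQ_e . \tag{10}$$

The *size* is the number of nodes and edges. Let $\mathcal T_{vu}$ be the sum, over all paths from $u$ to $v$, of the composed edge maps, with $\mathcal T_{vv}$ the identity. The *gain* is $\max_{u,v}\|\mathcal T_{vu}\|$.

Put

$$d=\big\lceil\sqrt{\log_2\nu}\,\big\rceil,\qquad q=2^d,\qquad N=q^d,$$

so that $\nu\le N\le\nu2^{2d}$. Extend $\mathcal A$ and $b$ by zeros to order $N$.

The next lemma uses Behrend's progression-free sets [1]. The idea that one matrix product contains nearly $N^2$ independent scalar products comes from the theory of fast matrix multiplication [5, 21].

**Lemma 2.** *The map $\mathcal A$ is computed by a matrix program of order $N$, size $2^{O(d)}$ and gain $N^{O(1)}$. The program can be constructed in $N^22^{O(d)}$ operations.*

*Proof.* We use two ways of combining programs of gain at most $g$. In series, the gain is at most $cg^2$, where $c\ge1$ bounds the norm of every product of consecutive maps. In parallel, with new input and output nodes joined by identity edges, the programs compute the sum of their maps. The gain is then at most the larger of $g$ and the norm of that sum. We nest these operations a bounded number of times, always with norms $N^{O(1)}$, which proves the bound on the gain.

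*Step 1: a partition.* Index rows and columns by $\mathbb Z_q^d$, with digits in $\{0,\dots,q-1\}$. Partition $\mathbb Z_q^d$ according to the values of $\lfloor2x_t/q\rfloor$, $t=1,\dots,d$, and of $\sum_tx_t^2$. There are $2^{O(d)}$ classes. Within a class $S$,

$$x+x'=2x''\quad\Longrightarrow\quad x=x'=x'' . \tag{11}$$

Indeed $|x_t+x'_t-2x''_t|<q$, so the equation holds over the integers, and the three points lie on one sphere.

*Step 2: masks.* Let $\Pi_S^\pm$ keep the entries in positions $(j\pm x,j)$ with $x\in S$, and set the others to zero. Let $D_{t,y}$ be the diagonal indicator of the indices whose $t$th digit is $y$.

Use nodes $(t,\sigma)$ with $0\le t\le d$ and $0\le\sigma\le tq^2$. For each pair of digits $(y,z)$, put $w=\pm(y-z)\bmod q$. If $\lfloor2w/q\rfloor$ has the value that $S$ prescribes for digit $t$, join $(t-1,\sigma)$ to $(t,\sigma+w^2)$ by an edge carrying $(D_{t,y},D_{t,z})$. The input is $(0,0)$. The output is $(d,\sigma_S)$, where $\sigma_S$ is the sum of squares that $S$ prescribes.

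Each matrix entry follows at most one edge out of each node. So this program computes $\Pi_S^\pm$ with gain 1 and size $O(d^2q^4)$.

*Step 3: entrywise products.* Let $H$ have entries in $[-1,1]$. For $j\in\mathbb Z_q^d$ and $x\in S$, set

$$(P_S)_{j-x,\,j+x}=H_{j+x,\,j},\qquad(P'_S)_{j+x,\,j-x}=1,$$

and let all other entries be zero. By (11), distinct pairs $(j,x)$ give distinct positions. Also by (11), if $x,x'\in S$ are distinct, then $(P_S)_{j-x,j+x'}=(P'_S)_{j+x,j-x'}=0$.

Hence the $(j-x,j)$ entry of $P_S\Pi_S^+(Y)$ is $H_{j+x,j}Y_{j+x,j}$, and $P'_S$ moves this number back to position $(j+x,j)$. The entrywise product is therefore

$$H\circ Y=\sum_S\Pi_S^+\Big(P'_S\,\Pi_S^-\big(P_S\,\Pi_S^+(Y)\big)\Big),$$

which has a program of size $2^{O(d)}$.

*Step 4: monomial maps.* Call a map *monomial* if it permutes the $N^2$ entries and then multiplies them by numbers in $[-1,1]$. Positions are binary strings of length $2d^2$. The Beneš network [2] writes any permutation as $O(d^2)$ stages, each of which exchanges some pairs of positions that differ in one fixed bit. The stages can be found in $N^2d^{O(1)}$ operations.

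A stage has the form $H\circ Y+H'\circ(JY)$ or $H\circ Y+H'\circ(YJ)$, where $J$ is a permutation matrix and $H,H'$ are 0–1 matrices. By Step 3, every monomial map has a program of size $2^{O(d)}$.

*Step 5: sparse maps.* Assign a different position to each nonzero coefficient of $\mathcal A$, and store the coefficients in a matrix $H$. Let $\mathcal C$ copy each input entry to the positions of the coefficients that multiply it. Define $\mathcal C'$ in the same way for the output entries. Then $\mathcal A(Y)=\mathcal C'^*(H\circ\mathcal C(Y))$.

The map $\mathcal C$ is computed by placing one copy of each entry and then repeatedly doubling the copies until enough exist. This writes $\mathcal C$ as one monomial map followed by $2d^2$ maps of the form identity plus monomial. The map $\mathcal C'^*$ has such a factorization in reverse order. Every product of consecutive factors has norm at most $2^{4d^2}=N^4$, and the total size is $2^{O(d)}$. □

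### 4.2 A formulation with twelve blocks

We next replace the program by conditions on twelve diagonal blocks of one positive semidefinite matrix. For $Z\in\mathbb S^{12m_0}$ with blocks $Z_{ij}$ of order $m_0\ge\nu$, let $\mathcal X(Z)$ be the leading $\nu\times\nu$ submatrix of

$$\tfrac14(Z_{11}+Z_{12}+Z_{21}+Z_{22}).$$

This map preserves positive semidefiniteness and has norm at most 1.

**Proposition 3.** *From a sparse SDP one can compute, in $\nu^{2+o(1)}$ operations, an order $m=12m_0\le\nu2^{O(\sqrt{\log\nu})}$, matrices $T_1,\dots,T_{12}\in\mathbb S^{m_0}$ and $\Xi\in\mathbb R^{9m_0\times m}$, and an integer $\beta=(\nu\rho)^{O(1)}$ such that*

$$\pi(Z):=\sum_{i=1}^{12}\|Z_{ii}-T_i\|_F^2+\langle\Xi^{\mathsf T}\Xi,Z\rangle$$

*has the following properties.*

**(a)** *Every feasible $X$ with $\|X\|_F\le\rho$ equals $\mathcal X(Z)$ for some $Z\succeq0$ with $\pi(Z)=0$.*

**(b)** *If $Z\succeq0$ and $\pi(Z)\le1$, then $\|\mathcal A(\mathcal X(Z))-b\|_F\le\beta\sqrt{\pi(Z)}$.*

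**(c)** *If $Z\succeq0$, then $\nu\|Z\|_F\le\beta(1+\pi(Z))$. Moreover, $\nu m$, $\|\Xi\|_F$ and all $\|T_i\|_F$ are at most $\beta$.*

*Proof.* In this proof, "polynomial" means $(\nu\rho)^{O(1)}$.

*One matrix equation.* Number the nodes of the program in Lemma 2 as $0,\dots,g-1$, with input $0$ and output $o$. For $G\in\mathbb S^{(g+1)N}$ with blocks indexed by $0,\dots,g$, put $Y_0=G_{00}$ and $Y_v=G_{vg}$ for $1\le v<g$. Stacking the equations (10) and $Y_o=b$ gives

$$\sum_{i=1}^KP_iGQ_i^{\mathsf T}=\bar b, \tag{12}$$

where $K$ is the size of the program, $P_i$ has $gN$ rows, and $Q_i$ has $N$ rows.

Let $X$ be feasible with $\|X\|_F\le\rho$. Pad it with zeros, run the program, and let $\bar Y$ stack $Y_1,\dots,Y_{g-1}$. Then

$$G=\operatorname{diag}\left(X,\begin{bmatrix}\|\bar Y\|_FI&\bar Y\\ \bar Y^{\mathsf T}&\|\bar Y\|_FI\end{bmatrix}\right)$$

is a positive semidefinite solution of (12) with polynomial norm.

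Conversely, if (10) holds with residuals $D_v$, then $Y_o=\mathcal A(Y_0)+\sum_v\mathcal T_{ov}(D_v)$. Thus $\|\mathcal A(G_{00})-b\|_F$ is at most a polynomial times the residual of (12).

*Three symmetric equations.* Put $m_0=K(g+1)N$, and view $\hat G\in\mathbb S^{m_0}$ as a $K\times K$ block matrix. Consider

$$U_j\hat GU_j^{\mathsf T}-V_j\hat GV_j^{\mathsf T}=R_j,\qquad j=1,2,3, \tag{13}$$

with the following data.

- $U_1=I$, $V_1=\operatorname{diag}(-I,I,\dots,I)$ and $R_1=0$.
- $U_2=\operatorname{diag}(0,I,\dots,I)$, $V_2$ is the block down-shift, and $R_2=0$.
- $U_3$ and $V_3$ vanish outside the first block row, where their $i$th blocks are $\left[\begin{smallmatrix}P_i\\Q_i\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}P_i\\-Q_i\end{smallmatrix}\right]$. The matrix $R_3$ vanishes outside its leading block, which is $2\left[\begin{smallmatrix}0&\bar b\\ \bar b^{\mathsf T}&0\end{smallmatrix}\right]$.

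The first equation says $\hat G_{1l}=0$ for $l\ge2$. The second says $\hat G_{il}=\hat G_{i-1,l-1}$ for $i,l\ge2$. Together they say $\hat G=I_K\otimes G$, and the third equation is then (12).

If the residuals of (13) are at most $\zeta$, summing along block diagonals gives $\|\hat G-I_K\otimes\hat G_{11}\|_F\le K^2\zeta$. So $G=\hat G_{11}$ satisfies (12) up to a polynomial times $\zeta$.

*Twelve blocks.* Write $Z\succeq0$ as $\Phi\Phi^{\mathsf T}$, with block rows $\Phi_1,\dots,\Phi_{12}$. For $j=1,2,3$, define $H_j,H'_j,S_j,S'_j$ by

$$\Phi_{4j-3}=H_j+S_j,\quad\Phi_{4j-2}=H_j-S_j,\quad\Phi_{4j-1}=H'_j+S'_j,\quad\Phi_{4j}=H'_j-S'_j .$$

Let $\Xi$ be the matrix for which $\Xi\Phi$ stacks the nine matrices

$$H_j-U_jH_1,\qquad H'_j-V_jH_1,\qquad S_j-S'_j . \tag{14}$$

Then $\langle\Xi^{\mathsf T}\Xi,Z\rangle=\|\Xi\Phi\|_F^2$, and $\mathcal X(Z)$ is the leading submatrix of $H_1H_1^{\mathsf T}$. Set

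$$T_{4j-3}=T_{4j-2}=cI+R_j,\qquad T_{4j-1}=T_{4j}=cI .$$

Here $c$ is a polynomially bounded integer with $V_j(I_K\otimes G)V_j^{\mathsf T}\preceq cI$ for all the solutions $G$ constructed above.

To prove (a), take $\hat G=I_K\otimes G$ and

$$H_j=[\,U_j\hat G^{1/2},\ 0\,],\qquad H'_j=[\,V_j\hat G^{1/2},\ 0\,],\qquad S_j=S'_j=\big[\,0,\ (cI-V_j\hat GV_j^{\mathsf T})^{1/2}\,\big].$$

The matrices (14) vanish, and (13) gives $Z_{ii}=T_i$ for all $i$.

For (c), note that $\|Z\|_F\le\operatorname{tr}Z\le\sum_i\operatorname{tr}T_i+\sqrt{m\,\pi(Z)}$.

For (b), this bound shows that $\|\Phi\|_F$ is polynomial. Averaging pairs of diagonal blocks shows that $H_jH_j^{\mathsf T}+S_jS_j^{\mathsf T}$ and $H'_jH_j'^{\mathsf T}+S'_jS_j'^{\mathsf T}$ are within $\sqrt{\pi(Z)}$ of $cI+R_j$ and $cI$, respectively. The matrices (14) have norm at most $\sqrt{\pi(Z)}$. Subtracting, we find that $\hat G=H_1H_1^{\mathsf T}$ satisfies (13) up to a polynomial times $\sqrt{\pi(Z)}$. The two residual estimates above now give (b), once $\beta$ is a large enough polynomial. □

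## 5 A dual problem that contains every sparse SDP

We recall the reduced dual problem of [18, Section 3]. Suppose that $M=A^{\mathsf T}A$ is nonsingular, and put $C=M^{-1}$ and $E=CA^{\mathsf T}B$. If $W^*$ is the minimizer of (1), then $\Lambda^*=M(W^*-E)$ is the minimizer of

$$\min_{\Lambda^{\mathsf T}\Lambda\preceq I}\ \tfrac12\langle\Lambda,C\Lambda\rangle+\langle E,\Lambda\rangle . \tag{15}$$

Near a matrix with orthonormal columns, the constraint in (15) becomes a semidefinite constraint. We choose this matrix so that the quadratic term acts almost only on twelve diagonal blocks.

**Theorem 3.** *From a sparse SDP of order $\nu$, and from $\rho$ and $\epsilon$, one can construct an instance of (1) with*

$$\mu=1,\qquad A=\begin{bmatrix}I_m&0\\0&aI_m\end{bmatrix},\qquad B\in\mathbb R^{2m\times m},\qquad m\le\nu\,2^{O(\sqrt{\log\nu})},$$

*together with $\delta>0$ and an affine map $W\mapsto X(W)$, such that the following hold.*

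**(a)** *$X(W)$ is an $\epsilon$-solution whenever $\|W-W^*\|_F\le\delta$. This holds in particular whenever $f(W)\le\upsilon+\delta^2/2$.*

**(b)** *The integer $a$ and the numbers $\|B\|_F$ and $1/\delta$ are at most $(\nu\rho/\epsilon)^{O(1)}$.*

**(c)** *Constructing the instance and evaluating $X(W)$ take $O(m^\omega)$ operations.*

*Proof.* Take the data of Proposition 3, write $\xi(Z)=\langle F,\mathcal X(Z)\rangle$, and set

$$\eta=\frac{\epsilon^2}{1000\beta^3},\qquad\gamma=\frac{8\beta^2}{\eta\epsilon},\qquad a=\gamma^{24}.$$

For $i=1,\dots,12$, put

$$t_i=\gamma^{2i-24},\qquad c_i=\frac{1-t_i^2}{1+t_i^2},\qquad s_i=\frac{2t_i}{1+t_i^2},\qquad\lambda_i=c_i^2+a^2s_i^2 .$$

Then $\gamma^{4i}\le\lambda_i\le5\gamma^{4i}$. With blocks of order $m_0$, define

$$V=\begin{bmatrix}\operatorname{diag}(c_iI)\\ \operatorname{diag}(s_iI)\end{bmatrix},\qquad\Delta=\operatorname{diag}(\gamma^iI),\qquad\mathcal S(Y)=\Delta^{-1}(V^{\mathsf T}Y+Y^{\mathsf T}V)\Delta^{-1}.$$

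We have $V^{\mathsf T}V=I$, $V^{\mathsf T}MV=\operatorname{diag}(\lambda_iI)$ and $\mathcal S^*(Z)=2V\Delta^{-1}Z\Delta^{-1}$. Hence $Z\mapsto\mathcal S(M\mathcal S^*(Z))$ divides the block $Z_{ij}$ by

$$w_{ij}=\frac{\gamma^{2i+2j}}{2(\lambda_i+\lambda_j)} .$$

These weights satisfy $1/20\le w_{ii}\le1/4$, and $w_{ij}\le1/(2\gamma^2)$ for $i\ne j$. The formula for a weighted least-norm solution gives, for every $Z\in\mathbb S^m$,

$$\min\{\langle Y,CY\rangle:\mathcal S(Y)=Z\}=\sum_{i,j}w_{ij}\|Z_{ij}\|_F^2 . \tag{16}$$

Define $\Psi\in\mathbb S^m$, $E$ and $B$ by

$$\langle\Psi,Z\rangle=\langle\Xi^{\mathsf T}\Xi,Z\rangle+\eta\,\xi(Z)-\sum_iw_{ii}\langle T_i,Z_{ii}\rangle,\qquad E=-CV-a^{-2}\mathcal S^*(\Psi),\qquad B=AE .$$

Substitute $\Lambda=V-a^{-2}Y$ in (15), and write $Z=\mathcal S(Y)$. The constraint becomes

$$\Delta Z\Delta\succeq a^{-2}Y^{\mathsf T}Y . \tag{17}$$

Up to an additive constant and the factor $a^{-4}$, the objective becomes

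$$\varphi(Y)=\tfrac12\langle Y,CY\rangle+\langle\Psi,Z\rangle+\tfrac12\sum_iw_{ii}\|T_i\|_F^2 .$$

By (16),

$$\varphi(Y)\ge\tfrac12\sum_iw_{ii}\|Z_{ii}-T_i\|_F^2+\langle\Xi^{\mathsf T}\Xi,Z\rangle+\eta\,\xi(Z)+\tfrac12\sum_{i\ne j}w_{ij}\|Z_{ij}\|_F^2, \tag{18}$$

with equality when $Y$ attains the minimum in (16).

*A feasible point of small value.* By Proposition 3, some $Z^\circ\succeq0$ has $\pi(Z^\circ)=0$, $\xi(Z^\circ)=\upsilon_\rho$ and $\|Z^\circ\|_F\le\beta$. Let $Y'$ attain (16) for $Z'=Z^\circ+I/\gamma$. Then $\Delta Z'\Delta\succeq\gamma I$, while

$$a^{-2}\|Y'\|_F^2\le\langle Y',CY'\rangle\le\tfrac14\|Z'\|_F^2\le\beta^2\le\gamma .$$

So $Y'$ satisfies (17). Equality in (18) gives

$$\varphi(Y')\le\frac m{8\gamma^2}+\frac{\beta^2}\gamma+\eta\upsilon_\rho+\frac{\eta\beta}\gamma+\frac{\beta^2}{4\gamma^2}\le\eta\upsilon_\rho+\frac{4\beta^2}\gamma=\eta\Big(\upsilon_\rho+\frac\epsilon2\Big).$$

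*The minimizer.* Let $Y^*$ correspond to $\Lambda^*$, and put $Z^*=\mathcal S(Y^*)$. By (17), $Z^*\succeq0$. By (18) and $\varphi(Y^*)\le\varphi(Y')$,

$$\frac{\pi(Z^*)}{40}+\eta\,\xi(Z^*)\le\eta\Big(\upsilon_\rho+\frac\epsilon2\Big). \tag{19}$$

In particular $\xi(Z^*)\le\upsilon_\rho+\epsilon/2$.

Proposition 3(c) gives $|\upsilon_\rho|\le\beta$ and $|\xi(Z^*)|\le\beta(1+\pi(Z^*))$. Since $\eta\beta\le1/80$, (19) implies

$$\pi(Z^*)\le240\eta\beta\le\frac{\epsilon^2}{4\beta^2}.$$

By Proposition 3(b), $X^*=\mathcal X(Z^*)$ is an $(\epsilon/2)$-solution.

*Recovery from an approximate minimizer.* Put $\theta=\epsilon/(4\nu^2)$, $\delta=\theta/(2a^4)$ and

$$X(W)=\mathcal X\Big(\mathcal S\big(a^2(V-M(W-E))\big)\Big)+\theta I .$$

This map is $2a^4$-Lipschitz, and $X(W^*)=X^*+\theta I$. If $\|W-W^*\|_F\le\delta$, then $X(W)\succeq0$ and $\|X(W)-X^*\|_F\le2\nu\theta=\epsilon/(2\nu)$. Hence $X(W)$ is an $\epsilon$-solution. Since $M\succeq I$, we have $f(W)-\upsilon\ge\frac12\|W-W^*\|_F^2$, which completes (a).

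Part (b) follows from the choice of parameters. For (c), forming $\Xi^{\mathsf T}\Xi$ costs $O(m^\omega)$, and everything else costs $m^{2+o(1)}$. □

This reduction introduces only rational constants with $O(\log(\nu\rho/\epsilon))$ bits. The hypothesis on $A$ cannot be narrowed to one singular value, since one SVD then solves (1).

Theorem 3 also applies to binary labels, which is the setting of [18]. Let $c\ge1$ bound the entries of $B$, and put $u=(2^{-1},\dots,2^{-l})^{\mathsf T}$. Signed binary expansion gives a matrix $B'$ with entries $\pm1$ such that $\tilde B=c(I\otimes u^{\mathsf T})B'$ is within $c2^{-l}$ of $B$ entrywise. Consider (1) with data $A\otimes u$, $B'$ and $\mu=1/c$. Under the substitution $W'=W/(c\|u\|^2)$, its objective equals that for $(A,\tilde B,1)$, up to a positive factor and a constant. By strong convexity, replacing $B$ by $\tilde B$ moves $W^*$ by at most $a\|\tilde B-B\|_F$. So $l=O(\log(\nu\rho/\epsilon))$ samples per feature suffice.

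## 6 Comparing the two problems

Say that a class of problems *has exponent at most $\alpha$* if, for every $\alpha'>\alpha$, it can be solved in $\tilde O(N^{\alpha'})$ operations. Here $N=\nu$ for (2) and $N=\bar n$ for (1).

**Corollary 1.** *For $\alpha\ge\omega$, the following are equivalent.*

**(a)** *Sparse semidefinite programming has exponent at most $\alpha$.*

**(b)** *Problem (1) has exponent at most $\alpha$.*

**(c)** *Problem (1) with $A=\operatorname{diag}(I_m,aI_m)$ has exponent at most $\alpha$.*

*All three hold for $\alpha=\omega+2$. Suppose that they hold for some $\alpha<4$. Then there is $c>0$ such that every linear system with $s$ nonzero coefficients in $[-1,1]$, and with a solution of norm at most $\rho$, can be solved to residual $\epsilon$ in $\tilde O(s^{2-c})$ operations.*

*Proof.* Proposition 1 shows that (a) implies (b). Clearly (b) implies (c), and Theorem 3 shows that (c) implies (a). Theorem 1 gives $\alpha=\omega+2$.

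A linear system with $s$ nonzero coefficients involves at most $s$ unknowns. Place them in the off-diagonal block $Y$ of a symmetric matrix of order $\nu=2\lceil\sqrt s\rceil$, and take $F=0$. This is a sparse SDP. A solution $Y$ of norm at most $\rho$ gives the feasible point $\left[\begin{smallmatrix}\rho I&Y\\Y^{\mathsf T}&\rho I\end{smallmatrix}\right]$, whose norm is at most $\nu\rho$. By (a), an $\epsilon$-solution costs $\tilde O(s^{\alpha'/2})$, and we may take $\alpha'<4$. □

How far could an interior-point method for (3) be improved? For a general sparse linear system whose order is comparable to $s$, the best bound we know is quadratic. It is attained by conjugate gradients in exact arithmetic and, up to logarithms, by Kelner [12] in bit complexity. Now suppose that, for $n=2m$, a method with $\tilde O(\sqrt m)$ iterations could be implemented at the $O(m^3)$ cost of an SVD per iteration. By the reduction above, it would solve all such systems in $\tilde O(s^{1.75+o(1)})$ operations.

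## 7 Conclusions

Trace norm regularized least squares can be solved to high accuracy in $\tilde O(\bar n^\omega+r^{\omega+2})$ operations, regardless of conditioning. With few tasks this is matrix multiplication time. With as many tasks as features, the problem has the same exponent as general sparse semidefinite programming, for which our method also lowers the known bound.

The common exponent is at most $\omega+2$, and it is at least 4 unless sparse linear systems have a subquadratic algorithm. We have not closed this gap. Theorems 1 and 2 are statements about exact arithmetic: the Krylov basis in (8) can be very ill-conditioned, and we make no claim about bit complexity or practical speed.
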